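\documentclass[preprint,5p,times,twocolumn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\biboptions{sort&compress}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}

\begin{document}
\begin{frontmatter}

\title{How Large Can a Velocity-Free Formation Be? Tight Error Bounds Under Input Saturation, Sensing Errors and Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines, up to universal constant factors, how accurately a formation of double integrators can be held and steered using relative positions alone. The agents start at rest in formation, share a clock, and have no communication channel. Inputs are bounded by $u_{max}$, sensing errors by $\nu$, and both the disturbances and the unannounced reference acceleration by $u_{max}/a$, where $a$ exceeds a universal constant. Let $D$ be the largest number of hops from an agent to its nearest leader. On every fixed connected undirected sensing graph, the optimal worst-case spacing error is of order $\nu\big(1+D/a+\log\frac{\log(2+a)}{\log(2+a/D)}\big)$, and the optimal tracking error is of order $\nu D(1+D/a)$. The lower bounds cover all causal distributed controllers, including nonlinear and heterogeneous ones. A single nonlinear controller attains both orders without knowing the graph or the number of agents. For formations whose hop distances are comparable to Euclidean distances, and for spacing tolerances $\Delta$ in an explicit range, it follows that the largest depth at which the formation can be held safely within tolerance is of order $a\Delta/\nu$.
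\end{abstract}

\end{frontmatter}

\section{Introduction}
Formation control (FC) asks a team of agents to keep a prescribed shape when each of them perceives only a few neighbors \cite{Oh}. Much of its appeal comes from the expectation that a local rule will continue to work as the team grows. Local rules are now available that preserve connectivity \cite{Ji}, avoid collisions \cite{Wang}, accommodate agents that join or leave \cite{Sek}, and respect input limits without measuring velocities \cite{Abd}. Rai and Mou \cite{Rai} brought several of these requirements together in safe region formation control. In their setting, saturated second-order agents sense the positions but not the velocities of their neighbors, and a few leaders know the reference. Their design does not use the number of agents. It does assume exact sensing and that every agent knows the reference acceleration, and robustness to sensing errors is left as future work.

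Once sensing is inexact and unknown accelerations are present, it is natural to ask how large such a formation can be. Three lines of work bear on this question. First, linear controllers with relative feedback are known to degrade on long chains and large lattices \cite{Seiler,Bamieh,Tegling}. These results leave open what a nonlinear controller can do. Second, Farnam and Sarlette \cite{Farnam}, whose work is the closest to ours, showed that the peak spacing error of a chain grows at least linearly with its length, even under nonlinear control. Their proof needs homogeneous controllers and a sampling period bounded away from zero, and it does not come with a matching controller. They leave the heterogeneous case open and conjecture that the obstruction persists in continuous time. Third, gradient clock synchronization \cite{Fan,LLW} can be read as a first-order version of the problem, in which the optimal error between neighbors is logarithmic in the diameter. To our knowledge, no tight bound has been published for second-order agents with saturated inputs and inexact position sensing on general graphs.

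In this paper we obtain such a bound. Let $\nu$ bound the sensing error, let $a$ be the ratio of the input limit to the unknown accelerations, and let $D$ be the largest hop distance to a nearest leader. For agents that start at rest in formation and share a clock, and for $a$ above a universal constant, the optimal spacing error is of order $\nu F(a,D)$, where
\begin{equation}
F(a,D)=1+\frac Da+\log\frac{\log(2+a)}{\log(2+a/D)}.
\label{eq:F}
\end{equation}
The contributions are as follows. First, we prove the lower bound for every causal distributed controller in continuous time, with no restriction on gain, bandwidth, memory or homogeneity. Second, we construct a controller that attains it on every connected undirected graph. Thus degrees, cycles, the Laplacian spectrum and the number of agents affect the optimal order only through $D$. Third, the same controller attains the optimal order of tracking error without telling the followers the reference acceleration. Finally, for formations of bounded stretch (Definition~\ref{def:stretch}), we obtain the order of the largest depth compatible with a given tolerance, and hence the number of leaders that a lattice formation needs.

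The lower bound rests on the observation that a saturated agent needs time of order $\sqrt{\nu/u_{max}}$ to depart visibly from uniform motion. Sensing errors can therefore imitate a delay of that length on every link. We combine this with finite propagation, as in \cite{Farnam}, and with hidden shifts on nested subpaths, as in \cite{Fan,LLW}. The controller uses the same time scale to pass bits through small movements, an idea known from distributed robotics \cite{Die}. It splits the drift of the agents into time scales and spreads each part over the links by computing a Lipschitz envelope \cite{McShane}. For very deep formations, a rule adapted from \cite{LLW} keeps the total input bounded.

Section 2 states the problem. Section 3.1 constructs the controller, and Section 3.2 gives the lower bounds and the consequence for safety. Section 4 works out two examples, and Section 5 concludes. All proofs are in the appendices.

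\textit{Notations:} $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms, and $\log$ is the natural logarithm. The letters $c$ and $C$, without indices, denote positive universal constants that may change from line to line. Error, drift and input signals are extended by zero to negative times.

\section{Problem Formulation}
We study $N$ planar agents with dynamics
\begin{equation}
\dot p_i=v_i,\qquad \dot v_i=u_i+w_i,
\label{eq:dyn}
\end{equation}
where $\|u_i\|_\infty\le u_{max}$ and the measurable disturbance satisfies $\|w_i\|_\infty\le w_{max}$, with $w_{max}>0$. We write $a=u_{max}/w_{max}$. The desired shape is $p_1^*,\dots,p_N^*$, and the agents start at rest at $p_i(0)=p_i^*$.

The shape is to be carried along a reference $p_0(t)$ with velocity $v_d=\dot p_0$, where $p_0(0)=v_d(0)=0$ and $\|\dot v_d\|_\infty\le w_{max}$. For instance, $p_0$ may lead to a target region and then patrol it. We treat the reference as an extra node $0$, with no input and with $w_0=\dot v_d$. Put $x_i=p_i-p_i^*$ and $x_0=p_0$.

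The sensing graph $\GG=(\VV,\EE)$ on $\VV=\{1,\dots,N\}$ is fixed, undirected and connected, and $h_{ij}$ is its hop distance. Range-limited sensing is treated in Section 3.2.

\begin{definition}
Leaders and depth: The leaders form a nonempty proper subset $\LL\subset\VV$. The depth of the formation is $D=\max_{i\in\VV}\min_{l\in\LL}h_{il}$. We also set $h_{i0}=1+\min_{l\in\LL}h_{il}$.
\end{definition}

Each agent measures the relative positions of its neighbors, and each leader also measures that of the reference. After the known offsets are subtracted, the measurements are signals $y_{ij}$ with
\begin{equation}
\|y_{ij}(t)-(x_j(t)-x_i(t))\|_\infty\le\nu,\qquad \nu>0.
\label{eq:meas}
\end{equation}

\begin{definition}
Distributed controller: A distributed controller assigns to each agent $i$ a causal map from its own measurements $y_{ij}$ to a measurable input with $\|u_i\|_\infty\le u_{max}$. The maps may depend on $i$, on time, on the graph and on all parameters. An execution is any collection of signals consistent with these maps, with \eqref{eq:dyn}--\eqref{eq:meas}, and with the stated bounds.
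\end{definition}

The aim is to make two quantities small, each a supremum over all executions and all $t\ge0$:
\begin{enumerate}
\item Spacing error:
\[
e_s=\sup\max_{(i,j)\in\EE}\|x_i(t)-x_j(t)\|_\infty .
\]
\item Tracking error:
\[
e_t=\sup\max_{i\in\VV}\|x_i(t)-x_0(t)\|_\infty .
\]
\end{enumerate}
The first governs connectivity and collisions between agents. The second is the clearance that the planned motion must leave around unsafe regions.

\begin{remark}
All bounds are componentwise. We therefore design the controller for one coordinate, and perturb one coordinate in the lower bounds. Theorems~\ref{thm:upper} and~\ref{thm:lower} hold unchanged in any dimension.
\end{remark}

\section{Main Algorithms and Results}
The proposed input is the acceleration of a commanded displacement:
\begin{equation}
\begin{split}
u_i&=\ddot s_i+\ddot q_i,\\
q_i(t)&=g_i(t)+\sum_{k=0}^{K}\sum_{n\ge1}c_{i,k,n}B(t/T_k-n).
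\end{split}
\label{eq:law}
\end{equation}
Here $s_i$ is a small signaling motion, $g_i$ equalizes velocities, and $c_{i,k,n}$ is the $n$th correction on the time scale $T_k$. The function $B$ is the quadratic B-spline with knots $1,2,3,4$. Defining the drift $d_i$ by $\ddot d_i=w_i-w_0$, with zero initial conditions, we have
\begin{equation}
x_i-x_0=d_i+q_i+s_i .
\label{eq:split}
\end{equation}
For node $0$, all of $d_0,q_0,g_0,s_0$ are zero.

\subsection{Formation Keeping with Reference Tracking}
Choose units of length and time so that $\nu=1$ and $u_{max}=a_0$, where $a_0$ is a universal constant fixed at the end of the analysis. No other constant in the construction depends on $a_0$. We assume $a\ge a_0$ and put
\[
A=1/w_{max}=a/a_0\ge1 .
\]

\subsubsection{Signaling through motion}
For each integer $n\ge1$, slot $n$ is the interval $(n-1,n]$. In every slot, agent $i$ displays two bits, encoded as $\beta_i\in\{0,1,2,3\}$, by setting
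\[
s_i(t)=S\beta_i\sin^2(\pi t),
\]
where $S$ is a universal constant. It reads $\beta_j-\beta_i$ as the integer nearest to
\begin{equation}
\frac1S\Big[y_{ij}(n-\tfrac12)-\tfrac12y_{ij}(n-1)-\tfrac12y_{ij}(n)\Big].
\label{eq:decode}
\end{equation}
One bit reports the sign of $\ddot g_i$. The other serves scale $k$ whenever $n$ is an odd multiple of $2^k$.

These bits will determine $q_j$ exactly, and $s_j$ vanishes at integer times. By \eqref{eq:split}, agent $i$ therefore knows $d_j-d_i$ to within $1$ at each integer time up to the present. A leader knows $d_i$ to the same accuracy.

\subsubsection{Splitting the drift into time scales}
The periods $T_0>\dots>T_K$ are powers of two, and $T_0$ is the least one with $T_0\ge2^{20}D$. Define the predictors
\[
\Pi_kf(t)=\sum_n\Big[\tfrac72f(nT_k)-\tfrac52f((n-1)T_k)\Big]B(t/T_k-n).
\]
We use standard facts about B-splines \cite{deBoor}: $B\ge0$, $\sum_nB(t-n)=1$, and $\sum_n(n+\frac52)B(t-n)=t$. Hence $\Pi_k$ reproduces affine functions, and $\Pi_kf(t)$ uses only samples from $(t-5T_k,t-T_k)$. Taylor's formula gives
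\begin{equation}
|f-\Pi_kf|\le CT_k^{\,m}\sup|f^{(m)}|,\quad m=0,1,2.
\label{eq:pred}
\end{equation}
It also bounds the first and second derivatives of $f-\Pi_kf$ by $CT_k\sup|\ddot f|$ and $C\sup|\ddot f|$, respectively.

With $\Pi_{-1}=0$, the function $\varphi=\Pi_kf-\Pi_{k-1}f$ is a $C^1$ quadratic spline with knots in $T_k\mathbb Z$. Thus
\[
\varphi(t)=\sum_n(Z_{k,n}f)B(t/T_k-n),
\]
where $Z_{k,n}f$ is the value of $\varphi+\frac12T_k\dot\varphi$ at $(n+2)T_k$. Since $T_{k-1}\ge2T_k$, this is a linear combination, with bounded total weight, of samples of $f$ at integer times no later than $nT_k$. For $k\ge1$ it annihilates affine functions, so
\begin{equation}
|Z_{k,n}f|\le CT_{k-1}^{\,m}\sup|f^{(m)}|,\quad m=1,2.
\label{eq:band}
\end{equation}
For $k=0$, the second difference of $Z_{0,n}f$ in $n$ satisfies \eqref{eq:band} with $T_0$ in place of $T_{k-1}$.

The remaining parameters depend on the depth. Below, $C_0$ is a large universal constant.

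\emph{Shallow case, $D\le A^3$.} Put $b_0=\max\{1,\lceil\log_2(A/T_0)\rceil\}$ and $\mu=b_0+\log_2T_0$. Let
\[
b_k=\min\{\lceil\tfrac54b_{k-1}\rceil+2,\lceil\mu/2\rceil\},\qquad T_k=2^{\mu-b_k},
\]
stopping at the first index $K\ge0$ with $b_K\ge\mu/2$. Set $g_i=0$ and $f_i^k=d_i$ for all $k$. Set $M_0=C_0T_0^2/A$ and $M_k=C_0T_{k-1}^2/A$ for $k\ge1$.

\emph{Deep case, $D>A^3$.} Put $T_k=4^{-k}T_0$, $J=\lceil\log_2A\rceil$ and $K=\max\{J,\lceil\log_2\log_2T_0\rceil\}$. Define the residual
\[
\rho_i=d_i-\Pi_Jd_i+g_i .
\]
For $k\le J$, set $f_i^k=d_i+\rho_i$ and $M_k=C_0(T_k^2/A+T_JT_k)$. For $k>J$, set $f_i^k=\rho_i$ and $M_k=C_0T_k^2$.

In both cases let $z_{i,k,n}=Z_{k,n}f_i^k$, which vanishes for $n\le0$. Telescoping in \eqref{eq:split} gives
\begin{equation}
\begin{split}
x_i-x_0={}&s_i+\varepsilon_i\\
&+\sum_{k,n}(z_{i,k,n}+c_{i,k,n})B(t/T_k-n),
\end{split}
\label{eq:decomp}
\end{equation}
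where $\varepsilon_i=d_i-\Pi_Kd_i$ in the shallow case and $\varepsilon_i=\rho_i-\Pi_K\rho_i$ in the deep case.

\subsubsection{Leveling}
Suppose that the nodes of a connected graph carry numbers $z_i$, and that node $i$ holds an estimate $\tilde z_{ij}$ of $z_i-z_j$ for each neighbor $j$. \emph{Leveling with step $\kappa$} uses counters $\gamma_i$ that start at zero. In each round, every node $i$ with
\begin{equation}
\tilde z_{ij}-\kappa\gamma_i+\kappa\gamma_j>3\kappa\quad\text{for some neighbor }j
\label{eq:level}
\end{equation}
increases $\gamma_i$ by one. One bit per round keeps its neighbors informed of the counter.

Put $R_k=2^{-k-2}T_k$ and $\kappa_k=C_0+4M_k/R_k$. Scale $k$ owns $2R_k$ slots of each period $(nT_k,(n+1)T_k]$, $n\ge1$, and uses them for leveling with step $\kappa_k$.

For $k\ge1$, the numbers $z_{i,k,n}$ are leveled on $\GG$, and
\[
c_{i,k,n}=-\kappa_k\gamma_i .
\]
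For $k=0$, node $0$ is joined to the leaders, carries the number $0$, and keeps $\gamma_0=0$. With $c_{i,0,n}=0$ for $n\le0$, put
\[
\hat c_i=2c_{i,0,n-1}-c_{i,0,n-2}+\kappa_0R_0/2 .
\]
The numbers $z_{i,0,n}+\hat c_i$ are leveled, and $c_{i,0,n}=\hat c_i-\kappa_0\gamma_i$.

Each correction is ready at time $(n+1)T_k$, when its spline in \eqref{eq:law} begins. The law is therefore causal.

\subsubsection{Velocity equalization}
This component is used only in the deep case, where it prevents the inputs of the many scales from adding up. Fix a universal $\alpha$ such that the first two derivatives of $d_i-\Pi_Jd_i$ are bounded by $\alpha T_J$ and $\alpha$. In each slot we take $\ddot g_i=\pm2\alpha$, so $|\ddot\rho_i|\le3\alpha$.

At the start of a slot, agent $i$ forms $\hat v_{ij}$, the difference of its last two estimates of $\rho_j-\rho_i$. By \eqref{eq:pred} with $m=0$, these estimates are accurate to within a universal constant. Hence, throughout the slot,
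\[
|\hat v_{ij}-(\dot\rho_j-\dot\rho_i)|\le\eta
\]
for a universal $\eta$. Let $P_i=\max_j\hat v_{ij}$ and $Q_i=\max_j(-\hat v_{ij})$, over the neighbors in $\GG$. The agent chooses
\begin{itemize}
\item $\ddot g_i=2\alpha$ if $P_i\ge(6\ell-4)\eta$ and $Q_i\le(6\ell-2)\eta$ for some integer $\ell\ge1$;
\item $\ddot g_i=-2\alpha$ if $Q_i\ge(6\ell-1)\eta$ and $P_i\le(6\ell+1)\eta$ for some integer $\ell\ge1$;
\item otherwise, $\ddot g_i=-2\alpha$ if $\dot g_i>0$ at the start of the slot, and $\ddot g_i=2\alpha$ if not.
\end{itemize}
The first two conditions are mutually exclusive: if they held with $\ell$ and $\ell'$, then $|6\ell-3-6\ell'|\le2$, which is impossible. These two conditions and their analysis are adapted from the clock synchronization algorithm of \cite{LLW}.

\subsubsection{Analysis}
Two lemmas describe the components above.

\begin{lemma}\label{lem:level}
Let $R$ be a positive integer. Suppose that $\max z-\min z\le\kappa R$ and $|\tilde z_{ij}-(z_i-z_j)|\le\kappa$. After $2R$ rounds of leveling with step $\kappa$,
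\begin{enumerate}
\item the numbers $z_i-\kappa\gamma_i$ differ by at most $4\kappa$ across every link;
\item $0\le\kappa\gamma_i\le\max_j(z_i-z_j-\kappa h_{ij})$, where $h_{ij}$ is the hop distance of the graph being leveled.
\end{enumerate}
In particular, a node at which $z$ is minimal never increases its counter.
\end{lemma}
\begin{proof} See \ref{app:level}. \end{proof}

\begin{lemma}\label{lem:vel}
Put $\Gamma=2\alpha(T_J+2)$. Under velocity equalization, $|\dot\rho_i|\le\Gamma/2$, and
\[
|\dot\rho_i-\dot\rho_j|\le6\ell\eta\,h_{ij}+2^{-\ell}\Gamma
\]
for all agents $i,j$, all integers $\ell\ge0$ and all times.
\end{lemma}
\begin{proof} See \ref{app:vel}. \end{proof}

We can now state the first main result, in the original units.

\begin{theorem}\label{thm:upper}
There are universal constants $a_0\ge16$ and $C$ with the following property. In the setting of Section 2, for every connected graph, every leader set and every $a\ge a_0$, the law \eqref{eq:law} satisfies
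\begin{enumerate}
\item $\|u_i\|_\infty\le u_{max}$ for all agents at all times;
\item $e_s\le C\nu F(a,D)$, with $F$ given by \eqref{eq:F};
\item $e_t\le C\nu D(1+D/a)$.
\end{enumerate}
Apart from its measurements, an agent needs only the time and the numbers $D$, $\nu$, $u_{max}$ and $w_{max}$.
\end{theorem}
\begin{proof} See \ref{app:upper}. \end{proof}

\subsection{Limits of Safe Control}
We now fix an arbitrary distributed controller and assume only $a\ge1$. Put
\[
\theta=\sqrt{\frac{\nu}{4u_{max}}},\qquad \DD f(t)=f(t-\theta)+\theta\dot f(t-\theta).
\]
A \emph{scenario} consists of admissible accelerations $w_j$, $j\in\VV\cup\{0\}$, and signals $n_{ij}$ with $\|n_{ij}\|_\infty\le\nu/2$. Its measurements are
\begin{equation}
y_{ij}=\DD(x_j-x_i)+n_{ij}.
\label{eq:delay}
\end{equation}
We call $w_i$ and the signals $n_{ij}$ the \emph{data} of node $i$.

\begin{lemma}\label{lem:cone}
Every scenario determines a unique execution. In it, the trajectory of agent $i$ up to time $T$ depends only on the data of each node $j$ up to time $T-\theta h_{ij}$.
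\end{lemma}
\begin{proof} See \ref{app:cone}. \end{proof}

In the worst case, then, information needs time $\theta$ to cross a link, however fast the controller is. This leads to the second main result.

\begin{theorem}\label{thm:lower}
In the setting of Section 2, for every connected graph, every leader set and every $a\ge1$, every distributed controller satisfies
\begin{enumerate}
\item $e_s\ge\nu\max\{1/2,\ D/(32a)\}$;
\item $e_s\ge c\,\nu F(a,D)$;
\item $e_t\ge\nu\max\{D/2,\ D^2/(8a)\}$.
\end{enumerate}
Items 1 and 2 hold even if the reference stays at rest. The bound $e_t\ge\nu D^2/(8a)$ holds even if the agents suffer no disturbances.
\end{theorem}
\begin{proof} See \ref{app:lower}. \end{proof}

For $a\ge a_0$, Theorems~\ref{thm:upper} and~\ref{thm:lower} determine both optimal errors up to universal factors.

\begin{remark}
Suppose that neighbors may also exchange arbitrary messages with a delay $\tau>0$. Lemma~\ref{lem:cone} and the proof of item 1 remain valid with $\theta$ replaced by $\min\{\theta,\tau\}$, and give $e_s\ge w_{max}\min\{\theta,\tau\}^2D/8$. For peak errors, the continuous-time impossibility conjectured in \cite{Farnam} therefore holds whenever inputs are bounded, sensing is inexact and messages are delayed. Homogeneity is not needed.
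\end{remark}

We turn to range-limited sensing. Let $r$ be the sensing radius, $\delta>0$ the safe distance and $\epsilon>0$ a margin. Suppose that $\|p_i^*-p_j^*\|\ge\delta+\epsilon$ for $i\ne j$. As in \cite{Rai}, let $\GG$ join the pairs with $\|p_i^*-p_j^*\|<r-\epsilon$, and assume that it is connected. Every pair of agents now has a measurement satisfying \eqref{eq:meas}. This measurement is available exactly when the measured distance is at most $r$, and a controller may use all available measurements.

\begin{definition}\label{def:stretch}
Stretch: The stretch of the formation is the least $\sigma$ such that $r\,h_{ij}\le\sigma\|p_i^*-p_j^*\|$ for all agents $i,j$.
\end{definition}

\begin{corollary}\label{cor:safe}
There are universal constants $c,C$ such that the following holds under range-limited sensing. Let $a\ge a_0$, and let the tolerance $\Delta$ satisfy $C\nu\log\log a\le\Delta\le\epsilon/(4\sigma)$. Put
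\[
D_*=\frac{a\Delta}{\nu}=\frac{u_{max}\,\Delta}{w_{max}\,\nu}.
\]
\begin{enumerate}
\item If $D\le cD_*$, the law \eqref{eq:law} achieves $e_s\le\Delta$, keeps every link of $\GG$ in range, and keeps all pairs of agents at least $\delta$ apart.
\item If $D>128\sigma^2D_*$, no distributed controller achieves $e_s\le\Delta$.
\end{enumerate}
\end{corollary}
\begin{proof} See \ref{app:safe}. \end{proof}

\section{Examples}
The results concern worst cases, so we illustrate them by calculation and report no simulations.

\subsection{Tracking without the reference acceleration}
Take $\nu=0.1$\,m, $u_{max}=5$\,m/s$^2$, and a reference acceleration of at most $0.5$\,m/s$^2$, so that $a=10$. Suppose that some agent is $100$ hops from its nearest leader. By Theorem~\ref{thm:lower}, every distributed controller has worst-case tracking error at least $12.5$\,m, even without disturbances. At $1000$ hops the bound is $1250$\,m. This quantifies the cost of dropping the assumption in \cite{Rai} that all agents know $\dot v_d$, when sensing is inexact and the reference is not known in advance.

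\subsection{Number of leaders in a lattice}
Consider a square array of $N$ agents with spacing $3r/5$, and let $\epsilon=r/5$ and $\delta\le2r/5$. Then $\GG$ is the grid graph and $\sigma\le5\sqrt2/3$. At most $2D^2+2D+1$ agents lie within $D$ hops of a leader, and a regular placement of leaders matches this count up to a constant factor. Under the hypotheses of Corollary~\ref{cor:safe}, the least number of leaders with which the array can be held safely within tolerance $\Delta$ is therefore of order
\[
\max\Big\{1,\ N\Big(\frac{w_{max}\,\nu}{u_{max}\,\Delta}\Big)^2\Big\}.
\]
For fixed hardware and tolerance, a fixed fraction of the agents must be leaders.

\section{Conclusion and Future work}
We have determined the optimal orders of the spacing and tracking errors of a velocity-free formation on any fixed connected undirected graph. The result applies when the agents start at rest in formation, share a clock, and have an input limit exceeding the unknown accelerations by a universal factor. Saturation and sensing errors together limit the speed at which information crosses the formation, and a multiscale nonlinear controller attains the resulting bounds up to constants.

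The constants of that controller are large, and it is offered as a proof of attainability rather than as a tuned design. Open directions include (i) small constants and operation without a common clock, (ii) acquisition of the formation from distant initial positions, and (iii) a sharp safety criterion for formations of large stretch, in which agents many hops apart may be physically close.

\appendix

\section{Proof of Lemma 1}\label{app:level}
\begin{proof}
Normalize so that $\kappa=1$ and $\min z=0$, and put $H_i=z_i-\gamma_i$. By \eqref{eq:level}, $H_i$ decreases only when it exceeds some $H_j$ by more than $2$. Hence $0\le H_i\le R$ and $\gamma_i\le R$ at all times. If it were run indefinitely, the procedure would therefore come to rest, at values $\gamma_i^*$ and $H_i^*$. At rest \eqref{eq:level} fails everywhere, so $|H_i^*-H_j^*|\le4$ on every link.

If $\gamma_i^*>0$, let $\pi=\pi(i)$ be a neighbor that caused the last increase of $\gamma_i$. Since $\gamma_\pi$ never decreases,
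\begin{equation}
\tilde z_{i\pi}-(\gamma_i^*-1)+\gamma_\pi^*>3.
\label{eq:parent}
\end{equation}
Thus $H_i^*>H_\pi^*+1$. Iterating $\pi$ leads to a node $j$ with $\gamma_j^*=0$ and $H_i^*\ge z_j+h_{ij}$. This gives item 2 for $\gamma^*$.

It remains to show that $\gamma=\gamma^*$ after $2R$ rounds. Let $\chi_i(t)$ be $\gamma_i^*-\gamma_i$ after $t$ rounds. We claim that
\[
\chi_i(t)\le\max\{0,\ R+\lfloor H_i^*\rfloor-t\}.
\]
This is clear if $t=0$ or $\gamma_i^*=0$. If $\chi_i(t)>\chi_\pi(t)$, then \eqref{eq:parent} implies \eqref{eq:level}, so $\chi_i$ drops by one. Otherwise $\chi_i(t+1)\le\chi_\pi(t)$, and we use $\lfloor H_\pi^*\rfloor\le\lfloor H_i^*\rfloor-1$. The claim follows by induction, and it gives $\chi_i(2R)=0$.
\end{proof}

\section{Proof of Lemma 2}\label{app:vel}
\begin{proof}
Say that an agent goes \emph{up} if $\ddot g_i=2\alpha$ and \emph{down} otherwise. Then $\ddot\rho_i\in[\alpha,3\alpha]$ or $\ddot\rho_i\in[-3\alpha,-\alpha]$, respectively. All maxima and minima below are Lipschitz in time, and their rates are understood almost everywhere.

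Suppose that $i$ maximizes $\dot\rho_i$ and that $\dot\rho_i>\Gamma/2$. Then $\dot g_i>2\alpha$, so $\dot g_i$ was positive at the start of the slot. Also $P_i\le\eta$, so the agent goes down. It follows that $\max_i\dot\rho_i\le\Gamma/2$ at all times. The lower bound is obtained in the same way. This also proves the case $\ell=0$.

Assume the assertion for $\ell-1$. Put $\Gamma'=2^{1-\ell}\Gamma$, $\tau=\Gamma'/(4\alpha)$ and $W_i=\dot\rho_i+3\alpha t$. Each $W_i$ is nondecreasing. Its rate is at least $4\alpha$ when $i$ goes up, and at most $2\alpha$ when $i$ goes down.

Fix $j$ and $t_0\ge0$, and consider
\[
I(t)=\min_l\big(W_l(t)+(6\ell-3)\eta h_{jl}\big).
\]
By the induction hypothesis, $I(t_0)\ge W_j(t_0)-\Gamma'$. While $t\ge t_0$ and $I(t)<W_j(t_0)$, every minimizer $l$ differs from $j$. By minimality, a neighbor of $l$ on a shortest path to $j$ exceeds $W_l$ by at least $(6\ell-3)\eta$, and no neighbor is below $W_l$ by more than this amount. So $l$ goes up, and $I$ grows at rate at least $4\alpha$. Hence $I(t_0+\tau)\ge W_j(t_0)$. Since $j$ was arbitrary,
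\begin{equation}
W_i(t_0+\tau)\ge E_i(t_0),\quad E_i:=\max_j(W_j-6\ell\eta h_{ij}).
\label{eq:catch}
\end{equation}

While $E_i>W_i$, every maximizer $j$ differs from $i$. It has a neighbor at least $6\ell\eta$ below it, and no neighbor more than $6\ell\eta$ above it. So $j$ goes down, and $E_i$ grows at rate at most $2\alpha$.

Note that $E_i(0)=W_i(0)$. Given $t$, let $t'$ be the later of $t-\tau$ and the last time in $[0,t]$ at which $E_i=W_i$. Then $E_i(t')\le W_i(t)$, by \eqref{eq:catch} in the first case and by monotonicity in the second. Therefore
\[
E_i(t)\le E_i(t')+2\alpha\tau\le W_i(t)+\Gamma'/2,
\]
which is the assertion for $\ell$.
\end{proof}

\section{Proof of Theorem 1}\label{app:upper}
\begin{proof}
We work in the units of Section 3.1. Suppose at first that all bits are delivered correctly at the end of their slots. Then $q_i$ depends only on the drifts and on the sensing errors at integer times, and the bounds below do not depend on $S$.

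\emph{The slots are available.} In the shallow case $\mu\ge21$. For $1\le k\le K$ we have $2(k-1)\le b_{k-1}<\mu/2$ and $b_k\le(\mu+1)/2$, so $\log_2R_k\ge\mu/4-4>0$. In the deep case, $8^J\le8A^3\le8D$ and $(2\log_2T_0)^3\le T_0/4$, so $8^K\le T_0/4$. In both cases every $R_k$ is a positive integer.

\emph{Leveling succeeds.} Take $C_0$ large. The estimates used in leveling then have error at most $C_0\le\kappa_k$. By \eqref{eq:band} and Lemma~\ref{lem:vel}, $|z_{i,k,n}|\le M_k$ for $k\ge1$, and the second differences of $z_{i,0,n}$ in $n$ are at most $M_0$ in modulus.

Write $\bar z_{i,k,n}=z_{i,k,n}+c_{i,k,n}$. For $k\ge1$, Lemma~\ref{lem:level} shows that $\bar z_{\cdot,k,n}$ differs by at most $4\kappa_k$ across links, and that $|c_{i,k,n}|\le2M_k$.

For $k=0$ we prove the same link bound, including the links to node $0$, by induction on $n$. The bounds for $n-1$ and $n-2$ give
\[
|2\bar z_{i,0,n-1}-\bar z_{i,0,n-2}|\le12\kappa_0(D+1).
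\]
Consequently
\[
\begin{split}
|z_{i,0,n}+\hat c_i-\kappa_0R_0/2|&\le M_0+12\kappa_0(D+1)\\
&\le\kappa_0R_0/2 .
\end{split}
\]
The numbers being leveled thus lie in $[0,\kappa_0R_0]$, and node $0$ is minimal. Lemma~\ref{lem:level} applies even though node $0$ is passive, and completes the induction. It also bounds the second differences of $c_{i,0,n}$ by $\kappa_0R_0/2$.

Since the B-splines form a partition of unity, \eqref{eq:decomp} yields
\begin{align}
e_s&\le3S+\sup\max_{(i,j)\in\EE}|\varepsilon_i-\varepsilon_j|+4\sum_{k=0}^K\kappa_k,
\label{eq:es}\\
e_t&\le3S+\sup\max_i|\varepsilon_i|+4\kappa_0(D+1)+3\sum_{k=1}^KM_k .
\label{eq:et}
\end{align}
The second derivative of a spline on scale $k$ is a second difference of its coefficients divided by $T_k^2$. As $\kappa_0\le C(1+D/A)$, scale $0$ contributes at most $\kappa_0/T_0\le C$ to $|\ddot q_i|$. Therefore
\begin{equation}
|\ddot q_i|\le C+4\sum_{k=1}^KT_k^{-2}\sup_n|c_{i,k,n}|.
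\label{eq:input}
\end{equation}

\emph{Shallow case.} Here $2^\mu\le C(A+D)\le CA^3$ and $b_0\ge c\log(2+A/D)$. If $K\ge1$, then $(5/4)^{K-1}b_0<\mu/2$. Hence
\[
K\le C\Big(1+\log\frac{\log(2+A)}{\log(2+A/D)}\Big).
\]
For $1\le k\le K$, the inequalities $b_k\le\frac54b_{k-1}+3$ and $b_{k-1}\ge2(k-1)$ give
\[
\frac{M_k}{R_k}\le C\,\frac{2^\mu}{A}\,2^{k+b_k-2b_{k-1}}\le C\Big(1+\frac DA\Big)2^{-k/2}.
\]
Also $|\varepsilon_i|\le CT_K^2/A\le C2^\mu/A$ and $\sum_kM_k\le CD^2/A$. Thus \eqref{eq:es} and \eqref{eq:et} give
\begin{equation}
\begin{split}
e_s&\le3S+CF(A,D),\\
e_t&\le3S+CD(1+D/A).
\end{split}
\label{eq:both}
\end{equation}
Moreover $b_k-b_{k-1}\le\mu/8+3$. The sum in \eqref{eq:input} is therefore at most
\[
CK2^{\mu/4}/A\le CA^{-1/4}\log(2+A)\le C .
\]

\emph{Deep case.} Since $2^{-J}\le1/A$, we have
\[
\frac{M_k}{R_k}\le\frac{CD}{A}\big(2^{-k}+2^{-|k-J|}\big),\qquad0\le k\le K.
\]
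Also $K+1\le C\log(2D)\le CD^{2/3}\le CD/A$, so $\sum_k\kappa_k\le CD/A$.

Apply Lemma~\ref{lem:vel} with $\ell=\log_2T_0\le2^K$, and then \eqref{eq:pred} with $m=1$. On every link,
\[
|\varepsilon_i-\varepsilon_j|\le C2^KT_K\le CD/A .
\]
Further, $|\varepsilon_i|\le CT_K^2$ and $T_J\le T_0/A^2$, so $|\varepsilon_i|+\sum_kM_k\le CD^2/A$. This proves \eqref{eq:both}.

The scales $k\le J$ contribute at most $C\sum_{k\le J}(1/A+4^{k-J})\le C$ to \eqref{eq:input}. For $k>J$, apply Lemma~\ref{lem:vel} with $\ell=2^k$, and then \eqref{eq:band} with $m=1$. For all agents $i,j$,
\[
|z_{i,k,n}-z_{j,k,n}|\le C_1T_k\big(2^kh_{ij}+2^{-2^k}T_J\big),
\]
where $C_1$ is universal and independent of $C_0$. We may take $C_0\ge C_1$, so that $\kappa_k\ge C_12^kT_k$. Item 2 of Lemma~\ref{lem:level} then gives
\[
|c_{i,k,n}|\le C_1T_kT_J2^{-2^k}.
\]
These scales contribute at most $C\sum_k4^k2^{-2^k}\le C$ to \eqref{eq:input}.

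\emph{Decoding and saturation.} We have shown that $|\ddot q_i|\le C_2$ for a universal $C_2$ independent of $S$. The bracket in \eqref{eq:decode} then differs from $S(\beta_j-\beta_i)$ by at most $2+(C_2+1)/4$. For $S=C_2+5$ this is less than $S/2$. By induction over the slots, every bit is read correctly, and the actual system coincides with the one just analyzed.

Finally, $|u_i|\le C_2+6\pi^2S$, and we define $a_0$ to be this number. Since $A=a/a_0$, we have $F(A,D)\le CF(a,D)$. Restoring the units in \eqref{eq:both} proves the theorem.
\end{proof}

\section{Proof of Lemma 3}\label{app:cone}
\begin{proof}
Every relative acceleration is at most $2(u_{max}+w_{max})\le4u_{max}$. Hence $\DD(x_j-x_i)$ differs from $x_j-x_i$ by at most $2u_{max}\theta^2=\nu/2$, and \eqref{eq:delay} satisfies \eqref{eq:meas}.

The measurements up to time $t$ involve the states only up to time $t-\theta$. The execution is therefore constructed uniquely on successive intervals of length $\theta$.

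The trajectory of $i$ up to time $T$ is determined by its own data up to $T$, together with the trajectories of $i$ and of the nodes it measures up to $T-\theta$. The trajectory of node $0$ depends only on $w_0$. Since $h_{ij}\le1+h_{lj}$ for every neighbor $l$ of $i$, induction on $\lceil T/\theta\rceil$ proves the last claim.
\end{proof}

\section{Proof of Theorem 2}\label{app:lower}
\begin{proof}
We use only executions that come from scenarios, and examine the first coordinate at a fixed, sufficiently large time $T$. The \emph{zero scenario} has all data equal to zero. We may assume that the error being bounded is finite. Choose an agent $i$ whose nearest leader $l$ is $D$ hops away.

\emph{Step 1: finite propagation.} Let $\xi$ equal $\pm w_{max}$ on $(T-\theta D/2,T]$ and vanish before. Adding $\xi$ to the acceleration of every node, including node $0$, changes no measurement of the zero scenario. It therefore shifts $x_i(T)$ by $\pm w_{max}\theta^2D^2/8$.

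Now add $\xi$ only at the agents $j$ with $h_{ij}<D/2$. By Lemma~\ref{lem:cone}, $x_i(T)$ is shifted by the same amount. These agents satisfy $h_{lj}>D/2$, so $x_l(T)$ is the same as in the zero scenario. For one of the two signs,
\[
De_s\ge|x_i(T)-x_l(T)|\ge w_{max}\theta^2D^2/8 .
\]
Thus $e_s\ge\nu D/(32a)$.

Next, alter the zero scenario only by taking $w_0=\pm w_{max}$ on $(T-\theta D,T]$. This leaves $x_i(T)$ unchanged and shifts $x_0(T)$ by $\pm w_{max}\theta^2D^2/2$. Thus $e_t\ge\nu D^2/(8a)$.

\emph{Step 2: hidden shifts.} Let $\psi$ be a function on the nodes with $\psi_0=0$ that changes by at most $1$ across every link, including the links to node $0$. For $0<\tau\le T$ put
\[
\phi(t)=\frac{\nu}{2\tau^2}\max\{0,\ t-T+\tau\}^2 .
\]
On $[0,T]$, convexity gives $0\le\DD\phi\le\phi\le\nu/2$.

Add $\psi_j\ddot\phi$ to each $w_j$, and subtract $(\psi_k-\psi_j)\DD\phi$ from each $n_{jk}$. By \eqref{eq:delay}, the measurements and inputs do not change, while $x_j(T)$ increases by $\psi_j\nu/2$. The new data are admissible on $[0,T]$ if the modified data previously vanished on $(T-\tau,T]$ and
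\begin{equation}
\nu\max|\psi|\le w_{max}\tau^2 .
\label{eq:budget}
\end{equation}

Apply this to the zero scenario with $\tau$ large. Taking $\psi$ to be plus or minus the indicator of $i$ gives $e_s\ge\nu/2$. Taking $\psi_j=\pm h_{j0}$ gives $e_t\ge\nu D/2$. Items 1 and 3 are proved.

\emph{Step 3: reusing the sensing error.} Put
\[
m=\lceil\log_2(4a)\rceil,\qquad \lambda_0=\max\{0,\ m-\lfloor\log_2D\rfloor\},
\]
and define
\[
\lambda_k=2^k(\lambda_0+8)-2k-8,\quad L_k=2^{m-\lambda_k},\quad G_k=2^{-k-3}L_k .
\]
Then $L_0\le D$ and $L_{k+1}=G_k^2/2^m\le G_k$. Let
\[
k_*=\Big\lfloor\log_2\frac{m}{\lambda_0+8}\Big\rfloor .
\]
We show that $e_s\ge k_*\nu/8$, and may assume $k_*\ge1$. The numbers $L_k$ for $k\le k_*$, and $G_k$ for $k<k_*$, are then powers of two not smaller than $1$.

Fix a shortest path from $l$ to $i$. The \emph{strain} of a subpath from $j$ to $j'$ is $(x_{j'}(T)-x_j(T))/h_{jj'}$. In every scenario it lies in $[-e_s,e_s]$. We construct scenarios with subpaths of length $L_k$ and strain $\omega_k$, starting from the zero scenario and any subpath of length $L_0$.

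Given stage $k<k_*$, erase the data on $(T-\theta G_k,T]$ of all agents that are at least $G_k$ hops from both ends of the subpath. By Lemma~\ref{lem:cone}, the positions of the ends at time $T$ do not change. The strain is therefore still $\omega_k$.

Discard $2G_k$ links at each end. They make up a fraction $2^{-k-1}$ of the subpath, so the remaining part has strain at least $\omega_k-2^{-k}e_s$. Divide this part into pieces of length $L_{k+1}$, and choose a piece, from $j$ to $j'$, with at least that strain.

Apply Step 2 with $\tau=\theta G_k$, $\psi_0=0$ and
\[
\psi_v=\max\{0,\ L_{k+1}-h_{vj'}\},\qquad v\in\VV .
\]
The agent $j'$ is at least $2G_k$ hops from both old ends. Since $l$ is a nearest leader of every agent on the path, $j'$ is also at least $2G_k$ hops from every leader. Thus $\psi$ vanishes at the leaders. All modified data belong to agents within $L_{k+1}\le G_k$ hops of $j'$, and these data have just been erased. Condition \eqref{eq:budget} reads $L_{k+1}\le G_k^2/(4a)$, which holds.

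The shift raises the strain of the chosen piece by $\nu/2$. Hence
\[
\omega_{k+1}\ge\omega_k-2^{-k}e_s+\nu/2 .
\]
Summing, and using $\omega_0\ge-e_s$ and $\omega_{k_*}\le e_s$, gives $4e_s\ge k_*\nu/2$.

Finally, $m\ge\log(2+a)$ and $\lambda_0+8\le C\log(2+a/D)$. The last term of \eqref{eq:F} is therefore at most $\max\{k_*,0\}+C$. Together with item 1, this proves item 2. The reference is at rest in every execution used for these two items.
\end{proof}

\section{Proof of Corollary 1}\label{app:safe}
\begin{proof}
Since $\GG$ has a link, $\sigma\ge1$ and $\delta+2\epsilon<r$. For $C$ large we also have $\nu\le\Delta$. Whenever all link errors are at most $\Delta$, every pair satisfies
\begin{equation}
\|x_i-x_j\|\le\sqrt2\,\Delta h_{ij}\le\frac{\epsilon}{2r}\|p_i^*-p_j^*\|.
\label{eq:distort}
\end{equation}
All distances are then at least $(1-\epsilon/(2r))(\delta+\epsilon)\ge\delta$. Every link has measured length at most $r-\epsilon+2\sqrt2\Delta<r$.

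For item 1, note that $F(a,D)$ is at most $D/a$ plus a universal multiple of $\log\log a$. For suitable $c$ and $C$, Theorem~\ref{thm:upper} gives $e_s\le\Delta$ on the fixed graph. By the preceding paragraph, all measurements used by \eqref{eq:law} remain available and no collision occurs.

For item 2, suppose that some controller achieves $e_s\le\Delta$. A pair whose measurement is available is at distance at most $r+\sqrt2\nu\le5r/4$. By \eqref{eq:distort}, its desired distance is at most $2r$, so it is at most $k=\lfloor2\sigma\rfloor$ hops apart.

Let $\GG'$ join all pairs within $k$ hops. The controller induces a distributed controller on the fixed graph $\GG'$, by discarding measurements whose measured distance exceeds $r$. Extend any scenario on $\GG'$ to the remaining pairs by \eqref{eq:delay} with $n_{ij}=0$. This gives a range-limited execution, in which the additional measurements are never available. It therefore coincides with the execution of the induced controller.

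In all these executions the errors across links of $\GG'$ are at most $k\Delta$, and $\GG'$ has depth at least $D/k$. Step 1 of the proof of Theorem~\ref{thm:lower} gives $k\Delta\ge\nu D/(32ak)$. Hence $D\le32k^2D_*\le128\sigma^2D_*$.
\end{proof}

\end{document}
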